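# Limit and Optimal Convergence Rate for a Class of Nonconvex Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-infinite minimax problems in which $N$ functions of a scalar index are chosen from the span of $L$ basis functions. Feng, Chen, Chen and Yiu identified the limit of the optimal values with the largest value of the pointwise subproblems, under nondegeneracy conditions. We characterize the limit for all continuous constraints that are bounded below, and obtain a necessary and sufficient condition for their formula. We then determine the speed of convergence without convexity or constraint qualifications. Suppose that the index set is a finite union of intervals, that a bounded minimizing sequence exists, and that the constraints are Lipschitz in the index and have smoothness $s\ge1$ in the other variables. For the power and cosine bases, the error is $O(L^{-s/(N+s)})$. If $N\ge2$, this order is optimal in the worst case, and no basis improves it by more than a logarithmic factor. If $N=1$ and there are at least two constraints, the optimal order for these two bases is $(\log L)/L$.

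**Keywords** Semi-infinite programming · Nonconvex optimization · Convergence rate · Polynomial approximation

**Mathematics Subject Classification** 90C34 · 90C26 · 41A25

## 1 Introduction

Many design problems require a specification to hold over a continuum of frequencies or times, and so lead to semi-infinite programming (SIP) [1,2]. In beamformer design, the unknown responses are combinations of $L$ basis functions, and the best performance attainable as $L\to\infty$ serves as a benchmark [3,4].

Feng, Chen, Chen and Yiu [5] studied this limit for a general class of SIP problems with $C^2$ constraints. Their main result [5, Theorem 3.5] states that the limit $y^*$ of the optimal values $y^{*L}$ is the largest optimal value of the subproblems obtained by fixing the index. It assumes linear independence of the active gradients and a nonsingular Hessian of the Lagrangian. It does not describe the limit in other cases, and it gives no estimate of the $L$ needed for a prescribed accuracy.

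We address both points. First, we characterize $y^*$ through the connected components of the sublevel sets of the subproblems. This shows exactly when the formula of [5] holds. A global condition is needed: Example 4.1 satisfies the nondegeneracy conditions at every optimal solution and violates the formula. Second, as our main result, we prove that for $N\ge2$ and the power basis, the worst-case error under Assumption 1 below has the exact order
$$L^{-s/(N+s)}.$$
For the $C^2$ constraints of [5], the order is $L^{-2/(N+2)}$. We know of no earlier rate of this kind for nonconvex problems with $N\ge2$.

The characterization of the limit is a selection argument in the spirit of Michael [6]. Its convex case is essentially known; see Bliman [7] for linear matrix inequalities. Our upper bound for $N=1$ adapts Sendov's argument for approximation in the Hausdorff metric [8]. Fernando [9] constructs polynomial paths inside a fixed semialgebraic set and estimates their degree in the piecewise linear case. For $N\ge2$, we use Yomdin's method of combining Taylor approximation with semialgebraic parametrization [10–12] and with the Remez inequality [13,14]. The additional idea is to move slowly through the regions where high precision is required, and to show that these regions are rare. This gives the rate without any logarithmic loss.

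Section 2 states the problem. Section 3 treats the limit, the upper bounds and the lower bounds, in that order. Section 4 contains two examples, and Section 5 concludes.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R$ be nonempty and compact. Let $\varphi_1,\varphi_2,\dots$ have dense span in $C(\Omega)$, and put $V_L=\operatorname{span}\{\varphi_1,\dots,\varphi_L\}$. The problem is
$$P(L)\qquad \inf_{y,\ H\in V_L^N} y\quad\text{s.t.}\quad g_i(H(t),t)-y\le0,\quad t\in\Omega,\ i=1,\dots,m,$$
where the $g_i:\mathbb R^N\times\Omega\to\mathbb R$ are continuous and bounded below. We display the dependence on $t$, which appears in equation (3) and in the examples of [5]. Define
$$G=\max_i g_i,\qquad J(H)=\max_{t\in\Omega}G(H(t),t).$$
The optimal values $y^{*L}=\inf_{V_L^N}J$ decrease to a limit $y^*$. The subproblem $P(t)$ has the value $y_t^*=\inf_hG(h,t)$. This is upper semicontinuous in $t$, and we put $\bar y=\max_t y_t^*$. The formula of [5] is $y^*=\bar y$.

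Distances in $\mathbb R^N$ refer to the maximum norm $|\cdot|$, and $e_1,\dots,e_N$ are the unit coordinate vectors. For real $s\ge1$, let $d=\lceil s\rceil-1$. We write $\|f\|_s\le M$ on a cube if the derivatives of $f$ of orders $0,\dots,d$ are bounded by $M$ there, and those of order $d$ are Hölder continuous with exponent $s-d$ and constant $M$. The quantitative results use the following assumption.

**Assumption 1** *There are $s\ge1$, $R\ge1$ and $M>0$ such that:*

*(a) $\Omega$ is a finite union of compact intervals;*

*(b) $J$ has a minimizing sequence in $C(\Omega,\mathbb R^N)$ with values in $B=[-R,R]^N$;*

*(c) on $D=[-R-1,R+1]^N$ we have $\|g_i(\cdot,t)\|_s\le M$ and $|g_i(\cdot,t)-g_i(\cdot,t')|\le M|t-t'|$ for all $i,t,t'$.*

Part (b) holds if $\{G\le y\}$ is bounded for some $y>y^*$. Part (c) holds with $s=2$ if the $g_i$ are $C^2$ in $(h,t)$. The *power basis* is $\varphi_k(t)=t^{k-1}$. The *cosine basis* is $\varphi_k(t)=\cos((k-1)t)$, used when $\Omega\subset[0,\pi]$.

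## 3 Optimal Value Analysis

### 3.1 Limit Value Analysis

The functional $J$ is continuous for uniform convergence, and $\bigcup_LV_L$ is dense. Hence
$$y^*=\inf\{J(H):H\in C(\Omega,\mathbb R^N)\}\ \ge\ \bar y.\tag{1}$$

Put $U_y(t)=\{h:G(h,t)<y\}$. Call a level $y$ *coherent* if one can choose a connected component $Z(t)$ of each $U_y(t)$ so that every point of $\Omega$ has a relative neighborhood $W$ with $\bigcap_{t\in W}Z(t)\ne\emptyset$.

**Theorem 3.1** *A level $y$ is coherent if and only if $y>y^*$. In particular, $y^*=\bar y$ if and only if every $y>\bar y$ is coherent.*

*Proof* Let $y>y^*$. Take a continuous $H$ with $J(H)<y$, and let $Z(t)$ be the component containing $H(t)$. Given $t_0$, there are a ball $O$ about $H(t_0)$ and a neighborhood $W$ of $t_0$ such that $G<y$ on $O\times W$ and $H(W)\subset O$. Then $O\subset Z(t)$ for all $t\in W$.

Conversely, let $y$ be coherent. By the Lebesgue number lemma, there are $\tau_0<\dots<\tau_n$ with $\Omega\subset[\tau_0,\tau_n]$ and points $h^1,\dots,h^n$ such that $h^j\in Z(t)$ for all $t\in\Omega\cap[\tau_{j-1},\tau_j]$. Start from the step function with these values, and remove its jumps as follows.

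If an interior node $\tau_j$ lies in $\Omega$, join $h^j$ to $h^{j+1}$ by a path in the open connected set $Z(\tau_j)$. By compactness, this path lies in $U_y(t)$ for all $t\in\Omega$ near $\tau_j$. Traverse it during a sufficiently short interval about $\tau_j$. If $\tau_j\notin\Omega$, use any path during an interval disjoint from $\Omega$. The resulting continuous function satisfies $J(H)<y$, so $y>y^*$ by (1). □

**Corollary 3.1** *The equality $y^*=\bar y$ holds in each of the following cases.*

*(i) $U_y(t)$ is connected for all $t$ and all $y>\bar y$, as happens when the $g_i(\cdot,t)$ are quasiconvex.*

*(ii) The set $\{G\le\bar y\}$ is bounded, and the set $S(t)$ of minimizers of $G(\cdot,t)$ is connected for every $t$.*

*Proof* Fix $y>\bar y$. In case (i), take $Z(t)=U_y(t)$ and use continuity of $G$.

In case (ii), the sets $S(t)$ are nonempty and $S$ has a compact graph. Let $Z(t)$ be the component containing $S(t)$. Given $t_0$, let $O$ be the open $\eta$-neighborhood of $S(t_0)$, which is connected. For small $\eta$ and all $t$ near $t_0$, we have $S(t)\subset O\subset U_y(t)$. Hence $O\subset Z(t)$. □

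When $y^*>\bar y$, the limit can still be obtained from subproblems with a fixed index. Let $\mu_t(h,h')$ be the infimum, over paths in $B$ from $h$ to $h'$, of the maximum of $G(\cdot,t)$ along the path.

**Proposition 3.1** *Let Assumption 1 hold and let $\Omega$ be an interval. Divide it into $n$ equal intervals $I_j$ with midpoints $t_j$. Then*
$$\Big|\,y^*-\inf_{h^0,\dots,h^n\in B}\ \max_{1\le j\le n}\mu_{t_j}(h^{j-1},h^j)\Big|\le\frac{M|\Omega|}{2n}.$$

*Proof* By concatenating paths, the infimum equals that of $\max_j\max_{t\in I_j}G(H(t),t_j)$ over $H\in C(\Omega,B)$. This quantity differs from $J(H)$ by at most $M|\Omega|/(2n)$. □

For several intervals, one takes the largest of the values obtained on each.

### 3.2 Convergence Rate Analysis

Assumption 1 holds throughout this subsection. The letters $C,c$ denote positive constants that depend only on $N,m,s,R,M,\Omega$. Put $r=\lfloor sd\rfloor+1$. We use two known results.

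**(F1)** *The Brudnyi–Ganzburg inequality* [13]; see also [14]. If $p$ is a polynomial of degree at most $d$, $E$ is a cube, and $X\subset E$ has positive volume, then
$$\max_E|p|\le\Big(\frac{4N\operatorname{vol}E}{\operatorname{vol}X}\Big)^d\sup_X|p|.$$

**(F2)** *The Yomdin–Gromov lemma* [10–12]. Let $S\ne\emptyset$ be the subset of $[0,1]^N$ defined by $m$ nonstrict polynomial inequalities of degree at most $d$. Then $S$ is the union of the images of at most $C$ maps $[0,1]^N\to S$ of class $C^r$ whose derivatives up to order $r$ are bounded by $C$. Here $C$ depends only on $N,m,d,r$.

The usual form of (F2) has open cubes of dimension $\dim S$ as domains. To obtain the form above, apply it with order $r+1$, extend the maps to the closed cubes, and add dummy variables.

Let $\delta>0$ be small, with $R/\delta$ an integer. Divide $B$ into closed cubes of side $\delta$, called *cells*. Let $Q^+$ be the closed $\delta$-neighborhood of a cell $Q$. For $f=g_i(\cdot,t)-y$, define
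$$a(Q,f)=\begin{cases}\max\{1,\ \delta^{1-s}\operatorname{Lip}(f|_{Q^+})\},&\text{if $f$ has a zero in }Q^+,\\ 1,&\text{otherwise.}\end{cases}$$
A large value means that a small displacement may violate the constraint. The first lemma shows that large values are rare.

**Lemma 3.1** *For all sufficiently small $\delta$, uniformly in $i,t,y$,*
$$\sum_Q a(Q,f)^{1/r}\le C\delta^{-N}.$$

*Proof* We always have $a(Q,f)\le C\delta^{1-s}$, which settles the case $s=1$. Let $s>1$, so that $d\ge1$. We claim that, for a suitable constant $A_0>1$ and all $A\ge A_0$,
$$\#\{Q:a(Q,f)\ge A\}\le CA^{-1/(sd)}\delta^{-N}.\tag{2}$$
We may assume $A\le C\delta^{1-s}$. Put $\ell=\delta A^{1/s}$, so that $\delta\le\ell\le C\delta^{1/s}$. Cover $B$ by at most $C\ell^{-N}$ cubes $E$ of side $\ell$ centered in $B$. Let $E'$ be the concentric cube of side $5\ell$. It lies in $D$ for small $\delta$, and it contains $Q^+$ whenever $Q$ meets $E$.

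Let $X$ be the union of the cells that meet $E$ and satisfy $a(Q,f)\ge A$. Suppose $X\ne\emptyset$. The Taylor polynomial $p$ of $f$ of degree $d$ at the center of $E$ satisfies
$$|f-p|\le C\ell^s,\qquad |\nabla f-\nabla p|\le C\ell^{s-1}=CA^{1-1/s}\delta^{s-1}\quad\text{on }E'.$$
For large $A_0$, it follows that $\max_{E'}|\nabla p|\ge cA\delta^{s-1}$. Write $\|p\|=\max_{E'}|p|$. Equivalence of norms on polynomials of degree at most $d$ gives $\max_{E'}|\nabla p|\le C\|p\|/\ell$. Therefore
$$\|p\|\ge cA\delta^{s-1}\ell.$$
Every point of $X$ is within $2\delta$ of a zero of $f$ in $E'$. Consequently,
$$\sup_X|p|\le C\ell^s+C\frac\delta\ell\|p\|\le CA^{-1/s}\|p\|.$$
By (F1) on $E'$, we obtain $\operatorname{vol}X\le CA^{-1/(sd)}\ell^N$. Summing over $E$ proves (2).

Finally, apply (2) with $A=2^\nu A_0$ for $\nu=0,1,\dots$. The sum in the lemma is at most $C\delta^{-N}\big(1+\sum_\nu2^{\nu/r-\nu/(sd)}\big)$, and the series converges because $r>sd$. □

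Next we replace an arbitrary path in a sublevel set by a controlled chain of arcs. The numbers $T_l$ will determine the time spent on each arc.

**Lemma 3.2** *Let $\delta$ be sufficiently small. Suppose that $h^-$ and $h^+$ are joined by a path in $\{h\in B:G(h,t)\le y\}$. Then there are $C^r$ arcs $\alpha_1,\dots,\alpha_q:[0,1]\to B$, whose concatenation joins $h^-$ to $h^+$, and numbers $T_l\ge1$ such that:*

*(i) $|\alpha_l^{(\nu)}|\le C\delta$ for $1\le\nu\le r$;*

*(ii) $G(h,t)\le y+C\delta^s$ whenever $h$ is within $\delta T_l^{-r}$ of the image of $\alpha_l$;*

*(iii) $\sum_lT_l\le C\delta^{-N}$.*

*Proof* Put $f_i=g_i(\cdot,t)-y$ and $a(Q)=\max_ia(Q,f_i)$. Consider only the cells that meet the given path. On each such cell, choose polynomials $p_i$ of degree at most $d$ with $|f_i-p_i|\le C_1\delta^s$, and put
$$S_Q=\{h\in Q:p_i(h)\le C_1\delta^s,\ i=1,\dots,m\}.$$
These sets cover the path, and $f_i\le2C_1\delta^s$ on them.

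Let $h$ be within $\delta/a(Q)$ of $S_Q$, so that $h\in Q^+$. If $f_i$ has no zero in $Q^+$, then it is negative there, because $Q$ meets the path. Otherwise its Lipschitz constant on $Q^+$ is at most $a(Q)\delta^{s-1}$. In both cases,
$$f_i(h)\le(2C_1+1)\delta^s.\tag{3}$$

By (F2) and scaling, each $S_Q$ is the union of at most $C$ compact pieces. Each piece is the image of a map on $[0,1]^N$ whose derivatives of orders $1,\dots,r$ are at most $C\delta$. Finitely many such pieces cover the path, which is connected. Hence there is a chain of pieces from one containing $h^-$ to one containing $h^+$, in which consecutive pieces intersect. A shortest chain uses each piece at most once.

Choose a point in each consecutive intersection. Within each piece, join the entry point to the exit point by the image of a segment of $[0,1]^N$. These arcs satisfy (i). Put $T_l=a(Q)^{1/r}$ if the $l$th piece comes from $S_Q$. Then (ii) follows from (3). Each cell contributes at most $C$ arcs, so Lemma 3.1, summed over $i$, gives (iii). □

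**Theorem 3.2** *Let Assumption 1 hold, and use the power basis or the cosine basis. Then, for all $L\ge2$,*
$$y^{*L}-y^*\le CL^{-s/(N+s)}.\tag{4}$$
*If $N=1$, then also $y^{*L}-y^*\le C(\log L)/L$.*

*Proof* Taking $H=0$ gives $y^{*L}-y^*\le2M$, so we may assume that $L$ is large.

(i) *Reduction to the cosine basis on $[0,\pi]$.* For the power basis, map $\Omega$ affinely into $[-1,1]$ and substitute $t=\cos\theta$. This preserves Assumption 1, with a new constant, and turns $V_L$ into the cosine space. We again call the index $t$.

Extend each $g_i$ and each $H\in C(\Omega,B)$ to $[0,\pi]$, affinely in $t$ across the gaps of $\Omega$ and constantly beyond its extreme points. Let $t'\in\Omega$ be nearest to $t$. There are finitely many gaps, so $|H(t)-H(t')|\le C|t-t'|$, and therefore
$$G(H(t),t)\le G(H(t'),t')+C_2\operatorname{dist}(t,\Omega).$$
Subtract $C_2\operatorname{dist}(t,\Omega)$ from every $g_i$. The new problem on $[0,\pi]$ has the same $y^*$, satisfies Assumption 1, and has values $y^{*L}$ no smaller than before. We may thus assume $\Omega=[0,\pi]$. Functions of $t$ are extended to $\mathbb R$ as even $2\pi$-periodic functions.

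(ii) *Construction of a smooth curve.* Choose $H\in C(\Omega,B)$ with $J(H)\le y^*+\delta^s$. Divide $[0,\pi]$ into $\lceil\delta^{-s}\rceil$ equal intervals $I_j$ with midpoints $t_j$. The path $H|_{I_j}$ lies in $\{G(\cdot,t_j)\le y^*+C\delta^s\}$. Apply Lemma 3.2 to it, and divide $I_j$ into consecutive intervals $\Delta_l$ with lengths proportional to the $T_l$. Number all these intervals from left to right. By Lemma 3.2(iii),
$$|\Delta_l|\ge\lambda T_l,\qquad\text{where }\lambda=c\,\delta^{N+s}.$$

Fix a smooth $\sigma:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. On $\Delta_l$, put
$$\gamma(t)=\alpha_l\big(\sigma((t-\min\Delta_l)/|\Delta_l|)\big).$$
The curve $\gamma$ is constant on the two outer thirds of each $\Delta_l$, and it is $C^r$ on $\mathbb R$. By the chain rule,
$$|\gamma^{(r)}|\le C\delta(\lambda T_l)^{-r}\ \text{ on }\Delta_l,\qquad|\gamma^{(r)}|\le C\delta\lambda^{-r}\ \text{ on }\mathbb R.\tag{5}$$

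We claim that for each $t\in[0,\pi]$ there is an index $l$, with $t$ in $\Delta_l$ or in an adjacent interval, such that
$$\gamma(t)\in\alpha_l([0,1]),\qquad|\gamma^{(r)}(t')|\le C\delta(\lambda T_l)^{-r}\ \text{ for }|t'-t|\le\lambda T_l/6.\tag{6}$$
Let $t\in\Delta_k$. If $t$ is at least $|\Delta_k|/6$ from both endpoints, take $l=k$. Otherwise, let $\Delta_{k'}$ be the neighbor at the nearer endpoint. At $0$ or $\pi$, the neighbor is the mirror image of $\Delta_k$, and $k'=k$. The point $\gamma(t)$ is then a common endpoint of $\alpha_k$ and $\alpha_{k'}$. Choose $l\in\{k,k'\}$ with the smaller $T_l$. Since $\lambda T_l\le\min\{|\Delta_k|,|\Delta_{k'}|\}$, the curve is constant on the interval in (6). This proves the claim.

(iii) *Approximation.* Let $K$ be an even real Schwartz function whose Fourier transform is supported in $(-1,1)$ and equals $1$ near $0$. Then
$$P(t)=\int K(u)\gamma(t-u/L)\,du$$
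belongs to $V_L^N$. The kernel has integral $1$, and its moments of positive order vanish.

Expand $\gamma$ about $t$ to order $r-1$. Bound the remainder by (6) when $|u|\le L\lambda T_l/6$, and by (5) otherwise. If $L\lambda\ge1$, the rapid decay of $K$ gives
$$|P(t)-\gamma(t)|\le\frac{C\delta}{(L\lambda T_l)^r}+\frac{C\delta}{(L\lambda)^r}\int_{|u|>L\lambda T_l/6}|u|^r|K(u)|\,du\le\frac{C\delta}{(L\lambda T_l)^r}.$$
For a sufficiently large constant $C_3$, the right side is at most $\delta T_l^{-r}$ whenever $L\lambda\ge C_3$.

Let $I_j$ be the interval containing $\Delta_l$. Lemma 3.2(ii) now gives $G(P(t),t_j)\le y^*+C\delta^s$. Also $P(t)\in D$ and $|t-t_j|\le C\delta^s$. Hence $J(P)\le y^*+C\delta^s$. The condition $L\lambda\ge C_3$ can be met with $R/\delta$ an integer and $\delta\le CL^{-1/(N+s)}$. This proves (4).

(iv) *The case $N=1$.* We follow the idea of [8]. Let $\nu=\lceil\log L\rceil$ and $\beta=(L-1)/(2\nu)$. Now let $K$ be the probability density proportional to $(\sin u/u)^{2\nu}$. Its Fourier transform is supported in $[-2\nu,2\nu]$, and
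$$\int_{|u|>3}K\le3(3\sin1)^{-2\nu}\le3/L.$$
For $H\in C(\Omega,B)$, the function $P(t)=\int K(u)H(t-u/\beta)\,du$ belongs to $V_L$ and takes values in $B$. By the intermediate value theorem, the weighted mean of $H(t-u/\beta)$ over $|u|\le3$ equals $H(t')$ for some $t'$ with $|t'-t|\le3/\beta$. Thus $|P(t)-H(t')|\le6R/L$, and
$$J(P)\le J(H)+C/L+3M/\beta.$$
Taking the infimum over $H$ finishes the proof. □

### 3.3 Optimality of the Rate

In this subsection $\Omega=[-1,1]$, and constants depend only on $N$ and $s$. We use Bernstein's growth estimate [15]: a polynomial $p$ of degree at most $L$ satisfies
$$|p(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^L\max_\Omega|p|\le e^{L|z|}\max_\Omega|p|,\qquad z\in\mathbb C.\tag{7}$$

For $N\ge2$, we force nearly optimal solutions to follow a winding path in a short time. A *track of width $b$* is a self-avoiding, two-sided infinite nearest-neighbor path in $\mathbb Z^N$ that coincides with the $h_1$-axis outside the slab $0\le h_1\le b$. We identify it with the union of its edges.

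**Lemma 3.3** *Let $\Gamma$ be a track of width $b$. Suppose that a continuous curve goes from $\{h_1\le-1\}$ to $\{h_1\ge b+1\}$, and that its points with $-1\le h_1\le b+1$ are at distance less than $1/4$ from $\Gamma$. Then there are increasing times at which it is at distance less than $1/4$ from the successive vertices of $\Gamma$ in $0\le h_1\le b$.*

*Proof* Number the vertices so that $v_0=-e_1$ and $v_q=(b+1)e_1$, with $q>0$. Let $O_l$ and $W_l$ be the open $1/4$-neighborhoods of $v_l$ and of $[v_l,v_{l+1}]$. A subarc of the curve runs from $O_0$ to $O_q$ inside $\bigcup_lW_l$.

Lattice edges without a common vertex are at distance at least $1$. Hence $W_l\cap W_{l'}=\emptyset$ for $|l-l'|\ge2$. Moreover, $W_{l-1}\cap W_l=O_l$. Thus $O_l$ separates $O_{l-1}$ from $O_q$ in $\bigcup_lW_l$ for $0<l<q$. The claim follows by induction on $l$. □

For odd $n\ge3$, we define a track $\Gamma_n$ of width $4n$. Put $q=n^{N-1}$. List $\{0,\dots,n-1\}^{N-1}$ in serpentine order as $u_1=0,u_2,\dots,u_q$, so that consecutive points are neighbors. Follow the vertices
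$$(0,u_1),(1,u_1),(1,u_2),(0,u_2),(0,u_3),(1,u_3),\dots,(0,u_q),(1,u_q).$$
Step to $(2,u_q)$, and repeat the pattern in the layers $h_1=2,3$ with the list reversed. Then step to $(4,0)$. Join $n$ translates of this block and add the two rays. Inside the slab, the steps parallel to $e_1$ reverse direction $2n(q-1)\ge n^N$ times.

For a nonempty closed set $\Gamma$ and $0<\delta\le1$, mollify the indicator of $\{\operatorname{dist}(\cdot,\Gamma)>\delta/8\}$ at radius $\delta/16$ and multiply by $\delta^s$. The resulting function $w_{\Gamma,\delta}\ge0$ vanishes on $\Gamma$, and it equals $\delta^s$ at distance at least $\delta/4$ from $\Gamma$. Its derivatives of order $\nu$ are $O(\delta^{s-\nu})$, so $\|w_{\Gamma,\delta}\|_s\le C$.

Fix a smooth $\chi_0\ge0$ that vanishes on $[-3,3]$ and equals $u^4$ for $|u|\ge4$. Put
$$\chi(h)=\sum_j\chi_0(h_j),\qquad\psi(u)=\frac{u^3-3u}{18},\qquad F(u,t)=t^2-t\psi(u).$$
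We consider the single constraint
$$g(h,t)=w(h)+\chi(h)+F(h_1,t).\tag{8}$$

**Lemma 3.4** *Let $N\ge2$. Let $w\ge0$ be continuous and vanish on a path in $[-3,3]^N$ from $-3e_1$ to $3e_1$.*

*(i) For the constraint (8), $y^*=\bar y=0$, and Assumption 1(b) holds with $R=3$.*

*(ii) Suppose also that the slab $a-\delta\le h_1\le a+(4n+1)\delta$ lies in $\{|h_1|\le1\}$. Let $0<\kappa\le1$, and suppose that $w\ge\kappa$ at all points of this slab at distance at least $\delta/4$ from $ae_1+\delta\Gamma_n$. Then, for the power basis,*
$$y^{*L}\ge\kappa/30\qquad\text{whenever }L\le n^N/(4\kappa).$$

*Proof* (i) Since $y_0^*=0$, we have $y^*\ge\bar y\ge0$. Also $F(-3,t)\le0$ on $[-1,0]$ and $F(3,t)\le0$ on $[0,1]$. Let $H$ rest at $-3e_1$, traverse the given path during $[-\eta,\eta]$, and then rest at $3e_1$. Then $J(H)\le\eta^2+\eta$, which proves (i).

(ii) Put $\varepsilon=\kappa/30$ and $\rho=9\varepsilon$. Suppose that $H\in V_L^N$ has $J(H)\le\varepsilon$, and let $p=H_1$. For $|h|\ge4$ we have $g\ge|h|^4-|h|^3>1$. Hence $|H|\le4$ on $\Omega$.

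At $t=1$ we obtain $\psi(p(1))\ge1-\varepsilon$. Since $\psi\le1/9$ on $(-\infty,2]$, this forces $p(1)>2$. For $t\ge\rho$ we have $F(1,t)=t^2+t/9>\varepsilon$, so $p(t)\ne1$. Therefore $p(\rho)>1$, and by symmetry $p(-\rho)<-1$. Moreover, $|\psi|<3$ on $[-4,4]$, so
$$w(H(t))\le\varepsilon+3\rho<\kappa\qquad(|t|\le\rho).$$

After scaling, Lemma 3.3 applies to $H|_{[-\rho,\rho]}$. Between the times it provides, $p$ has a positive increment for each step $+e_1$ and a negative increment for each step $-e_1$. Hence $p'$ has at least $n^N$ distinct zeros in $[-\rho,\rho]$.

By (7) and Cauchy's estimate, $|p'|\le4\rho^{-1}e^{6L\rho}$ on $|z|=5\rho$. Divide $p'$ by $n^N$ of the corresponding linear factors. Each has modulus at least $4\rho$ on this circle and at most $2\rho$ on $[-\rho,\rho]$. The maximum principle gives
$$2<p(\rho)-p(-\rho)\le2\rho\max_{[-\rho,\rho]}|p'|\le8\cdot2^{-n^N}e^{6L\rho}.$$
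Thus $(n^N-2)\log2<1.8L\kappa\le0.45\,n^N$. This is false because $n^N\ge9$. □

**Theorem 3.3** *Let $s\ge1$ and $L\ge2$. In each of the following cases there is a problem on $[-1,1]$ that has $y^*=\bar y=0$, satisfies Assumption 1 with $R=3$ and $M$ depending only on $N,s$, and obeys the stated bound.*

*(i) For $N\ge2$, $m=1$ and the power basis: $y^{*L}\ge cL^{-s/(N+s)}$.*

*(ii) For $N\ge2$, $m=1$ and any prescribed basis: $y^{*L}\ge c(L\log L)^{-s/(N+s)}$.*

*(iii) For $N=1$, $m=2$ and the power basis: $y^{*L}\ge c(\log L)/L$.*

*Proof* (i) Let $n\ge3$ be the least odd integer with $n^{N+s}\ge L$. Apply Lemma 3.4 with $a=0$, $\delta=1/(5n)$, $w=w_{\delta\Gamma_n,\delta}$ and $\kappa=\delta^s$.

(ii) We use a packing argument of the classical kind [16]. Regard $3\Gamma_n$ as a track of width $12n$. Select $n^N$ of the dilated edges parallel to $e_1$ inside its slab. In any subset of them, replace the middle unit edge $[v,v+e_1]$ by the detour through $v+e_2$ and $v+e_1+e_2$. The new vertices have two coordinates not divisible by $3$, so they do not lie on $3\Gamma_n$. They are also distinct for distinct edges. This gives a family of $2^{n^N}$ tracks with pairwise different vertex sets.

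Put $\delta=1/(13n)$ and $\varepsilon=\delta^s/5$. Fix a smooth $\zeta\ge0$ supported in $[-2,2]$ and equal to $1$ on $[-\pi/2,\pi/2]$. For each integer $j$ with $|j|\le1/(8\varepsilon)$, choose a track $\Gamma^j$ from the family. Define
$$g(h,t)=\sum_j\zeta(t/\varepsilon-2\pi j)\,w_{\delta\Gamma^j,\delta}(h)+\chi(h)+\varepsilon F(h_1,\sin(t/\varepsilon)).$$
The summands have disjoint supports in $t$, so Assumption 1(c) holds uniformly. Again $y_0^*=0$. Consider curves that rest at $3\operatorname{sign}(\sin(t/\varepsilon))e_1$ and change sides quickly near each zero of the sine. Let them follow $\delta\Gamma^j$ near $2\pi j\varepsilon$ for the chosen $j$, and the axis near all other zeros. As in Lemma 3.4(i), they show that $y^*=\bar y=0$ and that $R=3$ is admissible.

Suppose that for every choice of tracks there is $H\in V_L^N$ with $J(H)\le\varepsilon/2$. As before, $|H|\le4$. On the interval $I_j=\varepsilon[2\pi j-\pi/2,\,2\pi j+\pi/2]\subset\Omega$, the coordinate $H_1$ starts below $-2$ and ends above $2$. Also
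$$w_{\delta\Gamma^j,\delta}(H(t))\le\varepsilon/2+3\varepsilon<\delta^s\qquad(t\in I_j).$$
Thus $H|_{I_j}$ stays within $\delta/4$ of $\delta\Gamma^j$. By Lemma 3.3, it comes within $\delta/4$ of every vertex in the slab.

For two different choices, there is an index $j$ for which a vertex of one scaled track is at distance at least $\delta$ from the other. The corresponding functions $H$ are therefore at uniform distance at least $\delta/2$. They all lie in a ball of radius $4$ in a space of dimension at most $NL$. Comparing volumes gives
$$2^{n^N/(8\varepsilon)}\le(1+16/\delta)^{NL},$$
and hence $n^{N+s}\le CL\log n$. This fails when $n$ is the least odd integer above $C'(L\log L)^{1/(N+s)}$, with $C'$ sufficiently large. For that $n$, some choice of tracks has $y^{*L}\ge\varepsilon/2$.

(iii) Put $q=\lfloor s\rfloor+1$ and $\xi(h)=\operatorname{sign}(h)\max\{|h|-1,0\}^q$. Take
$$g_{1,2}(h,t)=\exp\big(\pm(t-\xi(h))\big)-1.$$
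Then $G\ge|t-\xi(h)|$. For $\eta>0$, the inverse of $h\mapsto\xi(h)+\eta h$ maps $\Omega$ into $[-2,2]$ and has $J\le e^{2\eta}-1$. Hence $y^*=\bar y=0$, and Assumption 1 holds.

Let $H\in V_L$ satisfy $J(H)\le\varepsilon\le1/3$. Then $|H|\le3$ on $\Omega$ and $H(-2\varepsilon)<-1$, while $|H-1|\le(4\varepsilon)^{1/q}$ on $[2\varepsilon,3\varepsilon]$. Apply the two-constants theorem [15] to $H(\varepsilon z)-1$ on $\{|z|<4\}\setminus[2,3]$. If $\omega\in(0,1)$ is the harmonic measure of $[2,3]$ at $-2$, then (7) gives
$$2\le(4\varepsilon)^{\omega/q}\big(4e^{4L\varepsilon}\big)^{1-\omega}.$$
For $\varepsilon=\omega(\log L)/(8qL)$, the right side tends to zero. This proves the bound for large $L$. By monotonicity of $y^{*L}$, it holds for all $L\ge2$ after decreasing $c$. □

Theorems 3.2 and 3.3 together give the main result, since repeating a constraint does not change a problem.

**Theorem 3.4** *Fix $N$, $m$, $s\ge1$ and $R\ge3$, and let $M$ be sufficiently large in terms of $N,s,R$. Let $E_L$ be the supremum of $y^{*L}-y^*$ over all problems on $[-1,1]$ that satisfy Assumption 1 with these parameters. For the power basis and $L\ge2$,*
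$$E_L\asymp\begin{cases}L^{-s/(N+s)},&N\ge2,\ m\ge1,\\[2pt](\log L)/L,&N=1,\ m\ge2,\end{cases}$$
*where the implied constants do not depend on $L$. If $N\ge2$, then $E_L\ge c(L\log L)^{-s/(N+s)}$ for every basis.*

The substitution $t=\cos\theta$ transfers the lower bounds to the cosine basis on $[0,\pi]$. In (8), the dependence on $t$ is through a fixed quadratic polynomial. Additional smoothness in the index therefore cannot improve (4) when $N\ge2$.

## 4 Examples

Both examples are worked out analytically. The first concerns the limit and the second concerns the rate.

**Example 4.1** Let $N=m=1$, $\Omega=[-1,1]$ and
$$g(h,t)=(h^2-1)^2+2th.$$
Taking $h=\pm1$ gives $y_t^*\le-2|t|$. Since $y_0^*=0$, we have $\bar y=0$. If $|h|<1$, then $g(h,t)>-2|t|$. Every minimizer therefore has $|h|\ge1$, and there $\partial_h^2g=12h^2-4\ge8$. The only constraint has a nonzero gradient in $(y,h)$ and multiplier $1$. Thus the conditions of [5, Theorem 3.5] hold at every optimal solution of every $P(t)$.

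For $h\ge0$, we have $g(h,1)=1+h(h^3-2h+2)\ge1$. By symmetry, $g(h,-1)\ge1$ for $h\le0$. A continuous $H$ with $J(H)<1$ would therefore change sign, which is impossible because $g(0,t)=1$. Since $J(0)=1$, we conclude that
$$y^{*L}=y^*=1>0=\bar y\qquad\text{for every }L.$$
The minimizer jumps at $t=0$, and the local branches of stationary points do not remain optimal. The theorem of [5] should therefore be read with a global hypothesis, such as the existence of a continuous branch of minimizers. Theorem 3.1 gives the exact requirement.

**Example 4.2** The problem in Theorem 3.3(i) depends on $L$. We show that, for $N\ge2$, one fixed problem attains the exponent. For $j\ge1$, put
$$n_j=2^j+1,\qquad\delta_j=\frac1{j^2(4n_j+4)},\qquad a_j=-1+\sum_{i<j}i^{-2}+2\delta_j.$$
The slabs $a_j-2\delta_j\le h_1\le a_j+(4n_j+2)\delta_j$ are consecutive and have widths $j^{-2}$, so they lie in $\{|h_1|\le1\}$. Let $\Gamma$ coincide with $a_je_1+\delta_j\Gamma_{n_j}$ in the $j$th slab, and with the $h_1$-axis elsewhere. The diameters of the pieces tend to zero. Hence $\Gamma$ is closed and contains a path in $[-3,3]^N$ from $-3e_1$ to $3e_1$.

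Use (8) with $w=\sum_jj^{-2}w_{\Gamma,\delta_j}$. Assumption 1 holds. For integer $s$, the series converges in $C^s$, so $g$ is $s$ times continuously differentiable. Lemma 3.4(ii) applies for each $j$ with $\kappa=j^{-2}\delta_j^s$. Choose the least $j$ with $n_j^{N+s}\ge L$. Together with Theorem 3.2, this gives, for the power basis and all $L\ge2$,
$$c\,L^{-s/(N+s)}(\log L)^{-2s-2}\le y^{*L}-y^*\le CL^{-s/(N+s)}.$$
For $s=2$ and $N=4$, this is a problem with one $C^2$ constraint for which $y^*=\bar y$, and for which accuracy $\varepsilon$ requires $\varepsilon^{-3+o(1)}$ basis functions.

## 5 Conclusions

The limit of the optimal values is determined by the connected components of the sublevel sets of the subproblems. This gives an exact criterion for the decomposition formula of [5]. Under Assumption 1 and for $N\ge2$, the worst-case error of the power and cosine bases has order $L^{-s/(N+s)}$. For $N=1$ and at least two constraints, it has order $(\log L)/L$. We have not decided whether a specially constructed basis can gain the logarithmic factor allowed by Theorem 3.3(ii). Index sets of higher dimension are also outside the scope of these arguments.
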